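# VANISHING STRESS CONSTRAINTS UNDER SEVERAL LOADS: THE CONVEX LIMIT OF ELASTIC TRUSSES AND LIGHT PLANE BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-weight design of linearly elastic structures under vanishing stress constraints and any number of load cases. The data are finitely many point forces and point supports in a convex domain. For a truss, dropping the compatibility of the strains leaves a convex program, which is the linear program of plastic design if the load cases are independent. On a fixed ground structure this lower bound is exact for one load, but not for two. We prove that it equals the infimum of the elastic weights, for any number of loads, as soon as joints may be added. This yields the limit of the optimal values under dyadic grid refinement, and a necessary and sufficient condition for optimality among all trusses. We then prove that the same convex problem governs plane solid–void design as the load level tends to zero. Here forces and supports act on small discs, the shapes may be taken smooth, and the stress constraint holds at every point in every load case. Displacement and global stability constraints are not considered.

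**Key Words.** Vanishing constraints, topology optimization, stress constraints, multiple loads, singular optima, Michell trusses, optimality conditions.

## 1 Introduction

Our starting point is the truss design problem

$$
\begin{aligned}
\min_{a,\,u^\lambda}\quad & \textstyle\sum_{i=1}^M \ell_i a_i\\
\text{s.t.}\quad & a_i\ge 0 && \forall i,\\
& K(a)u^\lambda=f^\lambda && \forall \lambda\in\Lambda,\\
& \sigma^c\le \sigma_i(u^\lambda)\le\sigma^t\quad\text{if } a_i>0 && \forall i,\ \forall\lambda\in\Lambda .
\end{aligned}\tag{1}
$$

Here $\ell_i$, $a_i$ and $\sigma_i$ are the length, area and stress of the $i$-th potential bar, $K(a)$ is the stiffness matrix, and $\Lambda$ indexes the load cases. Achtziger and Kanzow [1] introduced mathematical programs with vanishing constraints in order to treat problems of this type and their continuum counterparts. They showed that the usual constraint qualifications tend to fail. Even their modified one fails at a minimizer of a problem with two bars [1, Example 5.2].

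The set of potential bars, however, is only a discretization. The designer wants to know how light an elastic structure can be if its layout is free. For one load, the answer for trusses goes back to Michell [12] and to Dorn, Gomory and Greenberg [9]: one may ignore Hooke's law and solve a linear program. For several loads the solutions of that program are usually statically indeterminate, and their forces are not the elastic ones. The exact layout theory for several loads has therefore been developed mainly for plastic design [14, 18].

We answer the elastic question for point forces and point supports in a convex domain. Let $W$ be the value of the convex problem obtained by dropping compatibility; see (3) below.

- In every dimension $d\ge2$, and for every compact set of load cases, the infimum of (1) over all trusses equals $W$ (Theorem 3.2). If the forces and supports lie on a dyadic grid, the optimal values of (1) converge to $W$ under refinement (Corollary 3.3).
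- Optimality among all trusses is characterized by a multiplier condition that needs no constraint qualification (Corollary 4.2).
- In the plane, scale the loads by $h$ and spread forces and supports over suitably small discs. The least area of a body whose elastic stresses satisfy a convex yield condition *pointwise, in all load cases*, is $(W+o(1))h$ as $h\to0$ (Theorem 5.1).

We know of no earlier proof of the last statement even for one load.

Section 2 sets up the design problems and the convex bound. Section 3 shows that the bound is exact for trusses, and Section 4 derives its dual and the optimality condition. Plane bodies are treated in Section 5. Section 6 compares the results with related work and describes their limits.

## 2 Two Design Problems and a Convex Lower Bound

Sved and Ginos [20] observed that an optimal truss for several loads may violate the stress bounds of the bars it omits. Such singular optima led to relaxation methods for trusses [8] and continua [10], and to the local theory that began with [1]; see [15] for a recent contribution. We are concerned with the global optimal value.

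The following data are fixed throughout.

- $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and convex.
- $S,P\subset\Omega$ are disjoint finite sets of pinned supports and loaded points. The set $S$ contains $d$ affinely independent points, called the *base supports*.
- $f_1,\dots,f_m:P\to\mathbb R^d$ are linearly independent. The set $\Lambda\subset\mathbb R^m$ is compact and spans $\mathbb R^m$, and the load cases are $f^\lambda=\sum_j\lambda_jf_j$, $\lambda\in\Lambda$.
- The stress bounds satisfy $\sigma^c<0<\sigma^t$.

Every compact set of loads on $P$ that contains a nonzero load can be written in this way.

**Trusses.** A *truss* consists of a finite node set $Z$ with $S\cup P\subset Z\subset\Omega$ and of $M$ bars joining pairs of nodes. Bars interact only at their end nodes. There are $n=d\,|Z\setminus S|$ degrees of freedom. If bar $i$ runs from $x$ to $y$ in the unit direction $t_i$, the equilibrium matrix $B\in\mathbb R^{n\times M}$ is given by $(B^Tu)_i=(u(y)-u(x))\cdot t_i$, where $u=0$ on $S$. With Young's modulus $E>0$,

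$$K(a)=B\operatorname{diag}(Ea_i/\ell_i)B^T,\qquad \sigma_i(u)=E(B^Tu)_i/\ell_i .$$

Let $F\in\mathbb R^{n\times m}$ have the columns $f_j$, extended by zero, and put

$$\mathcal D:=\operatorname{conv}\big(\Lambda/\sigma^t\cup\Lambda/\sigma^c\big),\qquad N(q):=\max_{b\in\mathcal D}q\cdot b\quad(q\in\mathbb R^m).$$

The set $\mathcal D$ is a compact convex neighbourhood of $0$. The number $N(q)$ is the least area $a$ with $\sigma^ca\le q\cdot\lambda\le\sigma^ta$ for all $\lambda\in\Lambda$. Writing $q_i$ for the rows of $Q\in\mathbb R^{M\times m}$, consider the convex program

$$\min_Q\ \sum_i\ell_iN(q_i)\quad\text{s.t.}\quad BQ=F, \tag{2}$$

and define

$$W:=\text{the infimum of the values of (2) over all trusses.}\tag{3}$$

For finite $\Lambda$, (2) is a linear program. For independent load cases it is the classical plastic design problem. We call a truss *isostatic* if $B$ is square and invertible.

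**Lemma 2.1** *(a) If $(a,u^\lambda)$ is feasible for (1), there is a matrix $Q$ with $BQ=F$, $q_i\cdot\lambda=a_i\sigma_i(u^\lambda)$ and $a_i\ge N(q_i)$. In particular, the weight is at least $W$.*

*(b) If the truss is isostatic and $Q=B^{-1}F$, then every $a$ with $a_i>N(q_i)$ for all $i$ is feasible for (1).*

**Proof.** (a) Since $\Lambda$ spans $\mathbb R^m$, there is a matrix $U$ with $K(a)U=F$. Set $Q=\operatorname{diag}(Ea_i/\ell_i)B^TU$. The vector $u^\lambda-U\lambda$ lies in $\ker K(a)$, so it stretches no bar with $a_i>0$. Hence $q_i\cdot\lambda=a_i\sigma_i(u^\lambda)$, and the stress constraints give $a_i\ge N(q_i)$.

(b) The matrix $K(a)$ is invertible. The elastic bar forces are in equilibrium with $F\lambda$, so they equal $Q\lambda$. $\square$

**Plane bodies.** Let $d=2$, let $\mathbb S$ denote the symmetric $2\times2$ matrices, and let $e(u)$ be the symmetric gradient. Fix a constant, symmetric, positive definite elasticity tensor $\mathbb E$ on $\mathbb S$. Fix also a compact convex neighbourhood $\mathcal K\subset\mathbb S$ of $0$ such that

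$$\{s\in\mathbb R\mid s\,t\otimes t\in\mathcal K\}=[\sigma^c,\sigma^t]\qquad\text{for all }|t|=1. \tag{4}$$

This covers the plane stress criteria of von Mises and Tresca, as well as bounds on the principal stresses.

A point force cannot be carried with bounded stress. At load level $h>0$ we therefore replace each $x\in S\cup P$ by a closed disc $D_x$ centred at $x$, called a *pad*. Its radius $r=r(h)$ satisfies

$$h/r\to0,\qquad r^2/h\to0\qquad(h\to0). \tag{5}$$

A *body* is a connected open Lipschitz set $\omega\subset\Omega$ containing all pads. Let $U_\omega$ be the space of fields in $H^1(\omega;\mathbb R^2)$ that vanish on the pads of $S$. The displacement $u^\lambda\in U_\omega$ is the unique solution of

$$\int_\omega\mathbb Ee(u^\lambda):e(v)=h\sum_{x\in P}f^\lambda(x)\cdot\frac1{|D_x|}\int_{D_x}v\qquad\forall v\in U_\omega. \tag{6}$$

The design problem is

$$A(h):=\inf\big\{|\omega|\ \big|\ \omega\text{ is a body},\ \mathbb Ee(u^\lambda)\in\mathcal K\text{ a.e. in }\omega\ \ \forall\lambda\in\Lambda\big\}. \tag{7}$$

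As in [1, Example 2.2], the stress constraint vanishes outside the material.

## 3 Exactness of the Convex Bound for Trusses

We first explain the construction on the three-bar problem of Schmit [19].

**Example 3.1** Let $S=\{(-1,0),(0,0),(1,0)\}$, $P=\{(0,1)\}$ and $\sigma^t=-\sigma^c=E=1$. The two load cases are $f_1=(1,1)$ and $f_2=(-1,1)$. On the three bars joining $P$ to $S$, the well-known optimal symmetric elastic design has weight $2+\sqrt3\approx3.73$. Program (2) achieves weight $3$ with force $1$ in the middle bar and opposite forces $\pm1/\sqrt2$ in the diagonals. The corresponding strains are incompatible.

Now put joints at the midpoints of the diagonals, shift both to the right by a small $\delta>0$, and connect them by a horizontal bar. Let $V_L$ and $V_R$ be the vertical force components in the two kinked diagonals. Equilibrium at the left joint requires the force $4\delta V_L$ in the new bar, and equilibrium at the right joint requires $-4\delta V_R$. Hence $V_L=-V_R$.

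The truss is isostatic. The two loads give $V_L=\pm\frac12$ and force $1$ in the middle bar, so the fully stressed design is feasible and has weight $3+2\delta+4\delta^2$. A bar of negligible weight has imposed a linear relation on the forces of the heavy bars. $\diamond$

Any required set of linear relations can be imposed in this way. We say that a truss is in *general position* if the line through each bar contains no nodes other than its two ends, and no point is interior to three bars.

**Theorem 3.2** *Let a truss, a matrix $Q$ with $BQ=F$, and $\varepsilon>0$ be given. Then there is a connected isostatic truss in general position whose force matrix $Q'$ satisfies*

$$\sum_i\ell_i'N(q_i')<\sum_i\ell_iN(q_i)+\varepsilon .$$

*Its nodes outside $S\cup P$ can be taken to have dyadic coordinates. Consequently, the infimum of (1) over all trusses equals $W$.*

**Proof.** *Step 1: the missing equations.* Add a node off the hyperplane through the base supports. Then add all missing bars between pairs of nodes, with zero force. This does not change the objective.

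Now $B^T$ is injective. Indeed, a displacement that stretches no bar vanishes at the added node, and then at every node, since each is joined to $d+1$ affinely independent fixed points. Thus $\ker B$ has dimension $k:=M-n$. A bar between two supports gives a zero column, so $k\ge1$.

Since $BQ=F$ is injective, $\ker B\cap\operatorname{range}Q=\{0\}$. We can therefore choose $\Gamma\in\mathbb R^{k\times M}$ with

$$\Gamma Q=0,\qquad \begin{pmatrix}B\\ \Gamma\end{pmatrix}\ \text{invertible}. \tag{8}$$

*Step 2: new nodes and bars.* On each bar $i$ choose interior points $p_{i1},\dots,p_{ik}$, ordered along $t_i$. Choose also *hubs* $z_1,\dots,z_k$ and *anchors* $y_1,\dots,y_{d-1}$ in $\Omega$. We require that all nodes be distinct and that, for all $i$ and $\alpha$:

1. no anchor lies on the hyperplane through the base supports;
2. the vectors $t_i$, $z_\alpha-p_{i\alpha}$ and $y_\beta-p_{i\alpha}$ $(\beta\le d-2)$ form a basis;
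3. the vectors $p_{i\alpha}-z_\alpha$ and $y_\beta-z_\alpha$ $(\beta\le d-1)$ form a basis.

Each condition excludes the zero set of a nonzero polynomial in the hubs and anchors, so this is possible.

Replace bar $i$ by the chain of $k+1$ segments through the points $p_{i\alpha}$. Then add the following *light bars*:

- from $p_{i\alpha}$ to $z_\alpha$ and to $y_1,\dots,y_{d-2}$;
- from each hub to all anchors;
- from each anchor to the base supports.

The new truss is connected. It has $M+dMk+(d-1)k+d(d-1)$ bars and $n+dMk+dk+d(d-1)$ degrees of freedom. These numbers agree.

*Step 3: kinks.* Let $e_{i\alpha}$ be the unit vector from $p_{i\alpha}$ to $z_\alpha$. Let $n_\alpha$ be a unit vector orthogonal to all $y_\beta-z_\alpha$, and let $\Pi_i$ be the orthogonal projection onto $t_i^\perp$. By condition 3 we may define

$$c_{i\alpha}:=\frac{\Gamma_{\alpha i}}{e_{i\alpha}\cdot n_\alpha},\qquad \kappa_{i\alpha}:=-c_{i\alpha}\Pi_ie_{i\alpha}.$$

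Let $w_i:[0,\ell_i]\to t_i^\perp$ be the continuous piecewise affine function that vanishes at both ends and whose derivative jumps by $\kappa_{i\alpha}$ at the position of $p_{i\alpha}$. Move each $p_{i\alpha}$ by $\delta$ times the value of $w_i$ there. For small $\delta$ all nodes remain in $\Omega$. The unit tangents of chain $i$ are $t_i+O(\delta)$, and they jump by $\delta\kappa_{i\alpha}+O(\delta^2)$ at the $\alpha$-th joint.

*Step 4: the rescaled equilibrium equations.* Let $\xi_i$ be the force in the first segment of chain $i$, and let $\delta g_{i\alpha}$ be the increment of the force across its $\alpha$-th joint. Write the force in every light bar as $\delta$ times a new unknown. For the bar from $p_{i\alpha}$ to $z_\alpha$, call this unknown $s_{i\alpha}$.

Consider a load $f$ on the old nodes, and divide the equilibrium equations at all new nodes by $\delta$. The resulting square matrix depends smoothly on $\delta$, including at $\delta=0$. We examine the system at $\delta=0$.

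At the old nodes it reads $B\xi=f$. At $p_{i\alpha}$ it reads

$$\xi_i\kappa_{i\alpha}+g_{i\alpha}t_i+s_{i\alpha}e_{i\alpha}+\sum_{\beta\le d-2}s_{i\alpha\beta}\frac{y_\beta-p_{i\alpha}}{|y_\beta-p_{i\alpha}|}=0 .$$

By condition 2, this determines the $d$ unknowns other than $\xi_i$. The choice of $\kappa_{i\alpha}$ gives $s_{i\alpha}=c_{i\alpha}\xi_i$ and $s_{i\alpha\beta}=0$.

At the hub $z_\alpha$, the component along $n_\alpha$ is

$$0=\sum_is_{i\alpha}\,e_{i\alpha}\cdot n_\alpha=(\Gamma\xi)_\alpha .$$

The other $d-1$ components determine the unknowns of the bars from $z_\alpha$ to the anchors. By condition 1, the equations at the anchors determine the remaining unknowns.

The limit system thus reduces to $B\xi=f$, $\Gamma\xi=0$. By (8) its matrix is invertible, and for $f=F\lambda$ the solution has $\xi=Q\lambda$. Hence the truss is isostatic for small $\delta>0$. The rows of its force matrix are $q_i+O(\delta)$ along chain $i$ and $O(\delta)$ on the light bars. Its objective value in (2) is $\sum_i\ell_iN(q_i)+O(\delta)$.

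*Step 5: general position.* Fix a small $\delta$. Isostaticity and the strict inequality in the theorem persist under small movements of the nodes outside $S\cup P$. Every bar has at least one such movable end. Generically, therefore, no third node lies on the line through a bar.

Bars with a common interior point then have no common end, so each has its own movable end. For $d=2$, three such lines are generically not concurrent. For $d\ge3$, two such lines are generically skew. The good positions contain an open dense set, and hence include dyadic ones.

The last assertion follows from Lemma 2.1. $\square$

We apply this to ground structures of the kind used in [1, Example 2.1]. Let $T_\nu$ have the node set $\Omega\cap2^{-\nu}\mathbb Z^d$, and as potential bars all segments between two nodes that contain no third node.

**Corollary 3.3** *Suppose that the points of $S\cup P$ have dyadic coordinates. Then the optimal value of (1) on $T_\nu$ converges to $W$ as $\nu\to\infty$. This remains true if, for a fixed $c>0$, one adds the local buckling constraints "$a_i\sigma_i(u^\lambda)\ge-c\,a_i^2/\ell_i^2$ if $a_i>0$".*

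**Proof.** The values are at least $W$ by Lemma 2.1. Take a dyadic truss from Theorem 3.2, with positive feasible areas and weight close to $W$. For large $\nu$, each of its bars is a straight chain of potential bars of $T_\nu$. Give these the area of the bar, and give all other potential bars area zero.

Keep the displacements at the original nodes. At the interior nodes of a chain, prescribe the axial displacement by linear interpolation. By general position, such a node is not an original node and lies on at most two chains, which are not parallel. So these prescriptions can be met. Stresses and equilibrium are unchanged.

The lengths of the potential bars in use tend to zero, so the buckling constraints hold for large $\nu$. $\square$

## 4 Duality and Optimality Conditions

For $v=(v_1,\dots,v_m):\Omega\to\mathbb R^{d\times m}$ and $x\ne y$, put

$$\varepsilon_{xy}(v):=\frac{(v(y)-v(x))^T(y-x)}{|y-x|^2}\in\mathbb R^m,\qquad\langle F,v\rangle:=\sum_j\sum_{x\in P}f_j(x)\cdot v_j(x).$$

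Let $\mathcal V$ be the set of continuous $v$ with $v=0$ on $S$ and $\varepsilon_{xy}(v)\in\mathcal D$ for all $x\neq y$. For smooth $v$, the last condition is equivalent to

$$\big(t\cdot e(v_j)(x)\,t\big)_{j=1}^m\in\mathcal D\qquad\forall x\in\Omega,\ |t|=1. \tag{9}$$

We write $\varepsilon_i(v)$ for $\varepsilon_{xy}(v)$ when bar $i$ joins $x$ and $y$. For one load, the following duality and the use of two-point constraints are known; see [6].

**Theorem 4.1** *We have $W=\max_{v\in\mathcal V}\langle F,v\rangle$. The supremum over $\mathcal V\cap C^\infty(\overline\Omega)$ is also $W$.*

**Proof.** If $BQ=F$ and $v\in\mathcal V$, then

$$\langle F,v\rangle=\sum_i\ell_i\,q_i\cdot\varepsilon_i(v)\le\sum_i\ell_iN(q_i). \tag{10}$$

Hence the supremum is at most $W$.

Take increasing finite node sets with dense union $Z_\infty\subset\Omega$. Let each contain $S\cup P$ and a fixed point $y_0$ off the hyperplane through the base supports. Apply finite-dimensional convex duality to (2) with all pairs of nodes joined. On each node set we obtain a field $v$ with $v=0$ on $S$, $\varepsilon_{xy}(v)\in\mathcal D$ and $\langle F,v\rangle\ge W$.

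The constraints involving the base supports bound $v(y_0)$. Those involving these $d+1$ points then bound $v(x)$ uniformly in $x$. A diagonal argument gives a bounded field $v$ on $Z_\infty$ with the same three properties.

The constraints for the pairs $(x,y)$ and $(x',y)$ imply

$$|(v(x)-v(x'))^T(y-x)|\le C\big(|y-x|^2+|y-x'|^2+|x-x'|\big).$$

By density this holds for all $y\in\Omega$. Taking $|y-x|=|x-x'|^{1/2}$, with arbitrary direction, shows that $v$ is locally Hölder continuous. So $v$ extends to a maximizer in $\mathcal V$.

Finally, fix $x_0\in\Omega$ and $\theta\in(0,1)$. The field $\theta^{-1}v(x_0+\theta(x-x_0))$ satisfies the two-point constraints near $\overline\Omega$, and so do its mollifications. As $\theta\to1$ and the mollification radius tends to zero, the values on $S\cup P$ converge to those of $v$. Subtract a polynomial that interpolates the values on $S$ and tends to zero in $C^1(\overline\Omega)$. Since $0\in\operatorname{int}\mathcal D$, division by a factor $1+o(1)$ then gives smooth elements of $\mathcal V$ whose objective values tend to $W$. $\square$

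**Corollary 4.2** *Let $(a,u^\lambda)$ be feasible for (1) on some truss, with force matrix $Q$ as in Lemma 2.1. It has least weight among the feasible points on all trusses if and only if there is $v\in\mathcal V$ with*

$$q_i\cdot\varepsilon_i(v)=a_i\qquad\forall i.$$

**Proof.** By Theorem 3.2, optimality means $\sum_i\ell_ia_i=W$. Now combine $a_i\ge N(q_i)\ge q_i\cdot\varepsilon_i(v)$ with (10) and Theorem 4.1. $\square$

Sufficiency is Michell's classical argument. Necessity for elastic trusses rests on Theorem 3.2.

That theorem also transfers the known optimal values of plastic layout theory to elastic design. For two independent loads and $\sigma^t=-\sigma^c=1$, for instance, $N(q)=\frac12|q_1+q_2|+\frac12|q_1-q_2|$. The elastic infimum is therefore the sum of the one-load Michell weights of $(f_1+f_2)/2$ and $(f_1-f_2)/2$. In plastic design this is the superposition principle [14].

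**Example 4.3 (Ex. 3.1, cont'd)** The fields $v_{1,2}(x)=x_2\,(\pm1,\tfrac12)$ have the strains $\varepsilon^\pm=t_2(\pm t_1+t_2/2)$ in direction $t$. Since

$$|\varepsilon^+|+|\varepsilon^-|=\max\{t_2^2,\,2|t_1t_2|\}\le1\quad\text{and}\quad\langle F,v\rangle=3,$$

we obtain $W=3$.

It is essential here that the constraints vanish. Suppose the stress bounds are imposed on *all* potential bars of $T_\nu$. Summing along the two diagonals gives $f_j\cdot u^j\le2$ for $j=1,2$. Also $(\varepsilon^+)^2+(\varepsilon^-)^2\le\frac23$ for every $t$. The equality in (10) and the Cauchy–Schwarz inequality yield

$$9\le(f_1\cdot u^1+f_2\cdot u^2)\cdot\tfrac23\sum_i\ell_ia_i\le\tfrac83\sum_i\ell_ia_i .$$

The weight is then at least $27/8$ on every grid. Thus all nearly optimal designs on fine grids are singular. $\diamond$

## 5 Plane Bodies with Pointwise Stress Constraints

In this section $d=2$. We prove the following result.

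**Theorem 5.1** *Assume (4) and (5). Then problem (7) is feasible for small $h$, and*

$$\lim_{h\to0}A(h)/h=W .$$

*The same holds if only bodies with $C^\infty$ boundary are admitted.*

The limit does not depend on $\mathbb E$, and it depends on $\mathcal K$ only through $\sigma^c$ and $\sigma^t$.

For the lower bound we must show that a set of small area gains nothing from biaxial stresses. Put

$$\mathcal K_\Lambda:=\Big\{\tau\in\mathbb S^m\ \Big|\ \sum_j\lambda_j\tau_j\in\mathcal K\ \ \forall\lambda\in\Lambda\Big\},\qquad\tau:e=\sum_j\tau_j:e_j .$$

The set $\mathcal K_\Lambda$ is a compact convex neighbourhood of $0$.

The next lemma is a form, for bounded fields, of the principle behind Bouchitté's vanishing mass conjecture [5]; see [3, 4, 21] for results on that conjecture. We claim no novelty for the principle, and give a direct proof of the version we need.

**Lemma 5.2** *Let $e:\mathbb R^2\to\mathbb S^m$ be bounded and Lipschitz, with $(t\cdot e_j(x)t)_j\in\mathcal D$ for all $x$ and all $|t|=1$. Let $\omega_h$ be bounded measurable sets with $0<|\omega_h|\to0$. Suppose that $\sigma_h:\mathbb R^2\to\mathcal K_\Lambda$ vanishes outside $\omega_h$ and that $\|\operatorname{div}\sigma_h\|_{L^2(\mathbb R^2)}\to0$. Then*

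$$\limsup_{h\to0}\frac1{|\omega_h|}\int\sigma_h:e\le1 .$$

**Proof.** We drop the index $h$. Constants $C$ depend only on $\mathcal K_\Lambda$ and $e$.

Let $(t,n)$ be orthonormal and $\tau\in\mathcal K_\Lambda$. With $q_j=t\cdot\tau_jt$, the tuple $(q_j\,t\otimes t)_j$ differs from $\tau$ by at most $C|\tau n|$. By (4), its gauge with respect to $\mathcal K_\Lambda$ is $N(q)$. Thus $N(q)\le1+C|\tau n|$, and

$$\tau:e(x)\le1+C|\tau n| . \tag{11}$$

Fix $\eta\in(0,1)$, and put $L=\log(1+1/\eta)$ and $T=|\omega|/\eta$. Let $G_s=\exp(s\Delta)$ be the heat semigroup. For $0\le s\le T$ define

$$\rho=\eta+G_s\mathbf 1_\omega,\qquad\tau=\frac{G_s\sigma}{\rho},\qquad\alpha=\frac{G_s(\sigma:e)}\rho .$$

By convexity, $\tau\in\mathcal K_\Lambda$. Since $e$ is Lipschitz, $|\alpha-\tau:e|\le C\sqrt T/\eta$, which tends to zero with $h$.

The functions $\rho-\eta$, $\rho\tau$ and $\rho\alpha$ solve the heat equation and decay rapidly in space. Integration by parts gives

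$$
\begin{aligned}
\frac d{ds}\int\Big(\rho\log\frac\rho\eta-\rho+\eta\Big)&=-\int\frac{|\nabla\rho|^2}\rho,\\
\frac d{ds}\int\rho\,(|\tau|^2+\alpha^2)&=-2\int\rho\,(|\nabla\tau|^2+|\nabla\alpha|^2),\\
\frac d{ds}\int\rho\alpha\log\frac\rho\eta&=-\int\alpha\frac{|\nabla\rho|^2}\rho-2\int\nabla\alpha\cdot\nabla\rho .
\end{aligned}
$$

Write $\iint$ for integration over $(0,T)\times\mathbb R^2$. The first two integrands on the left are nonnegative, and $(1+\eta)L-1\le L$. Hence

$$I:=\iint\frac{|\nabla\rho|^2}\rho\le L|\omega|,\qquad\iint\rho\,(|\nabla\tau|^2+|\nabla\alpha|^2)\le C|\omega|. \tag{12}$$

From $\tau\nabla\rho=G_s\operatorname{div}\sigma-\rho\operatorname{div}\tau$ we obtain, for small $h$,

$$\iint\frac{|\tau\nabla\rho|^2}\rho\le\frac{2T}\eta\|\operatorname{div}\sigma\|_{L^2}^2+C|\omega|\le C|\omega| . \tag{13}$$

Now integrate the third identity. At $s=0$ the integral on its left equals $L\int\sigma:e$. At $s=T$ it is at most $C|\omega|$, because $G_T\mathbf 1_\omega\le|\omega|/(4\pi T)\le\eta$. Apply (11) with $n=\nabla\rho/|\nabla\rho|$ wherever $\nabla\rho\ne0$. Using (12), (13) and the Cauchy–Schwarz inequality, we get

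$$L\int\sigma:e\le C|\omega|+(1+o(1))I+C\sqrt{|\omega|I}\le\big(L+C\sqrt L+C+o(1)\big)|\omega| .$$

Divide by $L|\omega|$, let $h\to0$, and then let $\eta\to0$. $\square$

For the upper bound we need pointwise control of the elastic stress in a thickened truss. We use the standard local estimate for linear elasticity, which follows from [2] and Korn's inequality.

> **(R)** Suppose that $-\operatorname{div}\mathbb Ee(u)=b$ near an interior point, or near a smooth piece of boundary on which either the traction or the displacement vanishes. Then the $C^{0,1/2}$ norm of $e(u)$ in a smaller neighbourhood is at most $C(\|e(u)\|_{L^2}+\|b\|_{L^\infty})$, with norms taken in a larger one. The constant is uniform for boundary graphs bounded in $C^4$.

We also need a simple form of Saint-Venant's principle.

**Lemma 5.3** *Let $\Sigma=\mathbb R\times(-1,1)$. If $\tau=\mathbb Ee(u)\in L^2(\Sigma)$ is divergence-free and has zero traction on $\partial\Sigma$, then $\tau=0$.*

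**Proof.** Let $t=(1,0)$ and $R_k=(k,k+1)\times(-1,1)$. Let $\eta_k$ be $0$ to the left of $R_k$, $1$ to its right, and affine on it. Testing with $(\eta_j-\eta_k)v$, for $j<k$ and $v$ locally in $H^1$, gives

$$\int_\Sigma(\eta_j-\eta_k)\,\tau:e(v)=\int_{R_k}\tau t\cdot v-\int_{R_j}\tau t\cdot v . \tag{14}$$

For an infinitesimal rigid motion $v$, the integral $\int_{R_k}\tau t\cdot v$ is therefore independent of $k$. For a translation it tends to zero, so it is zero. The same follows for a rotation, since after subtracting translations it is bounded on $R_k$ uniformly in $k$.

Take $v=u$ and $j=-k$ in (14). We may subtract a rigid motion in each integral on the right. By Korn's inequality these integrals are bounded by $C\|\tau\|^2_{L^2(R_{\pm k})}$, which tends to zero. $\square$

**Lemma 5.4** *Consider a connected isostatic plane truss whose bars meet only at common end nodes. Let $Q=B^{-1}F$ and $a_i>N(q_i)$ for all $i$. Then, for small $h$, there are smooth bodies $\omega_h$, feasible for (7), with $|\omega_h|=h\sum_i\ell_ia_i+o(h)$.*

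**Proof.** *Step 1: the shape.* Put $\mu=r/\sqrt h$, so that $\mu\to0$. For each node $x$, consider the half-strips of half-width $c$ that start at the origin and follow the directions of the bars leaving $x$. Fix $c\in(0,1)$ so small that their closures are disjoint outside the open disc of radius $3/2$. Take the union of this disc and the half-strips, and round its corners within $5/4<|z|<2$. Cut off each half-strip at axial coordinate $3$, and call the result $\hat J_x$. The *junction* at $x$ is $x+r\hat J_x$.

On bar $i$, use coordinates $(s,y)$ along $t=t_i$ and a unit normal $n$. Fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,1]$ and $\beta=0$ on $[2,\infty)$. Replace the bar by the *rod* $3r\le s\le\ell_i-3r$, $|y|<w(s)$, where

$$w(s)=\frac{ha_i}2+\Big(cr-\frac{ha_i}2\Big)\,\beta\Big(\frac{\min\{s,\ell_i-s\}}{\sqrt h}\Big).$$

For small $h$, the junctions and rods form a smooth body $\omega_h$ of area $h\sum_i\ell_ia_i+O(r\sqrt h)$. By (5), the error term is $o(h)$.

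We have $ha_i/2\le w\le cr$ and $|w^{(k)}|\le C_kr\,h^{-k/2}$ for $k\ge1$. Also $\beta'^2\le C\beta$, since $\beta$ is nonnegative with bounded second derivative. Therefore

$$\int\Big(\frac{w'^2}w+w\,w''^2\Big)ds\le C(\mu+\mu^3). \tag{15}$$

Fix one basic load $f_j$. Let $\sigma$ be its elastic stress in $\omega_h$, and let $q=Q_{ij}$ be its truss force in bar $i$. Define $\sigma^0=0$ in the junctions, and in rod $i$ define

$$\sigma^0=p(s)\,t\otimes t,\qquad p(s):=\frac{hq}{2w(s)} .$$

We shall prove that

$$\|\sigma-\sigma^0\|_{L^\infty(\omega_h)}\to0. \tag{16}$$

This suffices. Indeed, for every $\lambda\in\Lambda$, the corresponding combination of the $m$ fields $\sigma^0$ takes values in $\theta\mathcal K$, where $\theta=\max_iN(q_i)/a_i<1$.

*Step 2: an equilibrated stress.* In each rod take the Airy function $\varphi=\frac{hq}4(y^2/w+w)$, and set

$$\hat\sigma_{ss}=\varphi_{yy}=p,\qquad\hat\sigma_{sy}=-\varphi_{sy},\qquad\hat\sigma_{yy}=\varphi_{ss}.$$

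This field is divergence-free. It has no traction on $y=\pm w$, because $\nabla\varphi$ is constant on each of these curves. Moreover,

$$|\hat\sigma-\sigma^0|\le C|p|\,(|w'|+w|w''|).$$

Near the ends of the rod, $\hat\sigma$ is a uniform axial stress with resultant $hq$.

At a node outside $S$, these end tractions and the pad load have zero total force, by $BQ=F$. Each has zero moment about the node. At a support we restore balance by a uniform load on the pad, which does no work on $U_{\omega_h}$. Solving a traction problem on the fixed Lipschitz domain $\hat J_x$ and rescaling, we extend $\hat\sigma$ to each junction with $L^2$ norm $O(h)$.

Then $\hat\sigma$ satisfies the equilibrium identity (6) in place of $\sigma$. By (15), $\|\hat\sigma-\sigma^0\|_{L^2}\le Ch$.

*Step 3: a displacement.* Write $\mathbb E^{-1}(t\otimes t)=c_0\,t\otimes t+b\odot n$, where $\odot$ is the symmetrized tensor product. Since $B^T$ is invertible, there are nodal displacements $u_x$, zero on $S$, for which each bar has elongation $\int_{3r}^{\ell_i-3r}c_0p\,ds$. They are bounded as $h\to0$.

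Put $\hat u=u_x$ on the junction at $x$. On a rod put

$$\hat u=\big(X(s)-yY'(s)\big)t+Y(s)n+y\,\gamma(s)p(s)\,b,$$

with the following choices.

- $X'=c_0p$, and $X$ matches the axial nodal displacements at both ends.
- $Y$ matches the transverse nodal displacements, is constant on the outer thirds of the bar, and has uniformly bounded second derivative.
- $\gamma$ vanishes at the ends of the rod, equals $1$ at distance at least $r$ from them, and is affine in between.

Then $\hat u\in U_{\omega_h}$, and in the rod

$$e(\hat u)-\mathbb E^{-1}\sigma^0=-yY''\,t\otimes t+(\gamma-1)p\,b\odot n+y(\gamma p)'\,b\odot t .$$

The first term is $O(h)$. Where $\gamma\ne1$, the other two are $O(h/r)$, on an area $O(r^2)$. Elsewhere they are bounded by $C|pw'|$. Hence (15) gives $\|\mathbb Ee(\hat u)-\sigma^0\|_{L^2}\le Ch$.

By (6), the fields $\hat\sigma-\sigma$ and $\sigma-\mathbb Ee(\hat u)$ are orthogonal in the $L^2$ product weighted by $\mathbb E^{-1}$. This is the argument of Prager and Synge [17], and it gives

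$$\|\sigma-\sigma^0\|_{L^2(\omega_h)}\le Ch. \tag{17}$$

*Step 4: the pointwise estimate.* Suppose that (16) fails. Then, along a sequence $h\to0$, there are points $z_h$ outside the support pads with $|\sigma-\sigma^0|(z_h)\ge\varepsilon_0>0$. After passing to a subsequence, one of two cases occurs.

In the first case, $z_h$ stays within distance $O(r)$ of a node. Rescale lengths and displacements by $1/r$ about that node, which leaves stress values unchanged. On each fixed disc the rescaled body is eventually a fixed smooth domain, since $\sqrt h/r\to\infty$. There $\sigma^0$ and the body force are $O(h/r)$. By (17), so is the $L^2$ norm of $\sigma$. Estimate (R) gives $|\sigma-\sigma^0|(z_h)=O(h/r)\to0$, a contradiction.

In the second case, $z_h=(s_h,y_h)$ lies in a fixed rod, and its distance from the ends, divided by $r$, tends to infinity. Rescale by $1/w(s_h)$ about $(s_h,0)$. The rescaled half-width equals $1$ at the origin, and its $k$-th derivative is $O(\mu^k)$ for $k\ge1$. So the rods converge smoothly on bounded sets to the strip $\Sigma$.

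Along a subsequence, $\sigma^0$ converges locally uniformly to a constant $p_\infty t\otimes t$. By (17), the rescaled $L^2$ norm of $\sigma-\sigma^0$ is at most $Ch/w(s_h)\le C$. By (R), a further subsequence of the stresses converges locally uniformly, up to the boundary, to a traction-free elastic equilibrium stress $\sigma_\infty$ on $\Sigma$. Fatou's lemma gives $\sigma_\infty-p_\infty t\otimes t\in L^2(\Sigma)$. This difference satisfies the hypotheses of Lemma 5.3, so it vanishes. This again contradicts the choice of $z_h$. $\square$

**Proof of Theorem 5.1.** *Upper bound.* Take a truss from Theorem 3.2 whose value in (2) is close to $W$, and insert a node at each crossing. By general position, each insertion adds two bars and two degrees of freedom. Equilibrium at the unloaded new node says that each of the two crossing bars has equal forces on both sides. The truss therefore remains isostatic and keeps its objective value. Lemma 5.4 gives $\limsup A(h)/h\le W$, using smooth bodies only.

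*Lower bound.* It suffices to consider feasible bodies with $|\omega_h|=O(h)$. Let $\sigma$ be the tuple of elastic stresses of the $m$ basic loads, extended by zero. It takes values in $\mathcal K_\Lambda$.

Put $R=(r\sqrt h)^{1/2}$, so that $R/r\to\infty$ and $R^2=o(h)$. Let $\zeta$ be $0$ on the pads, $1$ outside the concentric discs of radius $R$, and logarithmic in the radius in between. By (6), $\operatorname{div}(\zeta\sigma)=\sigma\nabla\zeta$ in $\mathbb R^2$, and

$$\|\sigma\nabla\zeta\|_{L^2}^2\le C/\log(R/r)\to0 .$$

Let $v\in\mathcal V\cap C^\infty(\overline\Omega)$. Extend $e(v)$ to $\mathbb R^2$ by composing it with the projection onto $\overline\Omega$. By (9), Lemma 5.2 applies to $\zeta\sigma$ and this field.

Since $v=0$ on $S$, we can cut $v$ off within distance $2r$ of $S$ to obtain $\tilde v$, with uniformly bounded gradient, that vanishes on the support pads. Using its columns in (6), we find

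$$h\langle F,v\rangle+o(h)=\int\sigma:e(\tilde v)=\int\zeta\sigma:e(v)+O(R^2)\le|\omega_h|+o(h).$$

Theorem 4.1 now gives $\liminf A(h)/h\ge W$. $\square$

## 6 Comparison with Compliance Design and Final Remarks

The passage from elastic bodies of small volume to Michell-type problems has been established for *compliance*; see Olbermann [16], Babadjian, Iurlano and Rindler [4], and the recent papers [3, 21]. Compliance is a minimum over equilibrated stresses, so any such stress gives an upper bound and compatibility never has to be enforced.

A stress constraint has no such minimum principle. It concerns the elastic stress itself, and one stress concentration can destroy feasibility. Theorem 3.2 deals with the first difficulty for all load cases at once. Lemma 5.4 deals with the second.

The idea of steering stresses by mechanisms is older. Milton and Camar-Eddine [13] use pentamode microstructures to guide a single stress field. Camar-Eddine and Seppecher [7], and Guevara Vasquez, Milton and Onofrei [11], realize very general responses by composites and spring networks, without a weight bound under stress constraints. Theorem 3.2 shows that an arbitrary linear distribution of several loads among the bars can be enforced at arbitrarily small extra weight. The construction is explicit: one solves (2), computes $\Gamma$ from (8), and kinks the bars.

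The results have the following limits.

- They concern infima and limits of optimal values. On a fixed ground structure, (1) remains nonconvex, and we give no convergence rate in Corollary 3.3 or Theorem 5.1.
- They belong to geometrically linear elasticity, as does (1). The added joints can move by amounts of order $1/\delta$, so displacement bounds or global stability requirements would restrict $\delta$. The buckling statement in Corollary 3.3 reflects only the shortness of the grid bars and does not assert stability.
- Theorem 5.1 is planar and asymptotic. It does not determine $A(h)$ at a fixed load level. In three-dimensional bodies, thin sheets compete with bars, and a corresponding theorem would need a pointwise stress estimate for assemblies of sheets, which we have not proved.

## References

[1] W. ACHTZIGER AND C. KANZOW: *Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications.* Preprint 263, University of Würzburg, 2005; Mathematical Programming 114, 2008, pp. 69–99. Example numbers refer to the preprint.

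[2] S. AGMON, A. DOUGLIS, AND L. NIRENBERG: *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II.* Communications on Pure and Applied Mathematics 17, 1964, pp. 35–92.

[3] D. ANDREAKIS, F. IURLANO, AND F. RINDLER: *Shape optimization of light structures with general Hooke's laws.* arXiv:2609.08732.

[4] J.-F. BABADJIAN, F. IURLANO, AND F. RINDLER: *Shape optimization of light structures and the vanishing mass conjecture.* Duke Mathematical Journal 172, 2023, pp. 43–103.

[5] G. BOUCHITTÉ: *Optimization of light structures: the vanishing mass conjecture.* In: Homogenization, 2001 (Naples). Gakkōtosho, Tokyo, 2003, pp. 131–145.

[6] G. BOUCHITTÉ, W. GANGBO, AND P. SEPPECHER: *Michell trusses and lines of principal action.* Mathematical Models and Methods in Applied Sciences 18, 2008, pp. 1571–1603.

[7] M. CAMAR-EDDINE AND P. SEPPECHER: *Determination of the closure of the set of elasticity functionals.* Archive for Rational Mechanics and Analysis 170, 2003, pp. 211–245.

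[8] G. CHENG AND X. GUO: *ε-relaxed approach in structural topology optimization.* Structural Optimization 13, 1997, pp. 258–266.

[9] W. DORN, R. GOMORY, AND H. GREENBERG: *Automatic design of optimal structures.* Journal de Mécanique 3, 1964, pp. 25–52.

[10] P. DUYSINX AND M. P. BENDSØE: *Topology optimization of continuum structures with local stress constraints.* International Journal for Numerical Methods in Engineering 43, 1998, pp. 1453–1478.

[11] F. GUEVARA VASQUEZ, G. W. MILTON, AND D. ONOFREI: *Complete characterization and synthesis of the response function of elastodynamic networks.* Journal of Elasticity 102, 2011, pp. 31–54.

[12] A. G. M. MICHELL: *The limits of economy of material in frame-structures.* Philosophical Magazine 8, 1904, pp. 589–597.

[13] G. W. MILTON AND M. CAMAR-EDDINE: *Near optimal pentamodes as a tool for guiding stress while minimizing compliance in 3d-printed materials: a complete solution to the weak G-closure problem for 3d-printed materials.* arXiv:1712.02292.

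[14] J. C. NAGTEGAAL AND W. PRAGER: *Optimal layout of a truss for alternative loads.* International Journal of Mechanical Sciences 15, 1973, pp. 583–592.

[15] J. NIEDERER, C. HANSKNECHT, A. POTSCHKA, AND E. KOSTINA: *Constraint qualifications and gradient flows for block vanishing constraint problems.* arXiv:2609.20368.

[16] H. OLBERMANN: *Michell trusses in two dimensions as a Γ-limit of optimal design problems in linear elasticity.* Calculus of Variations and Partial Differential Equations 56, 2017, article 166.

[17] W. PRAGER AND J. L. SYNGE: *Approximations in elasticity based on the concept of function space.* Quarterly of Applied Mathematics 5, 1947, pp. 241–269.

[18] G. I. N. ROZVANY, T. SOKÓŁ, AND V. POMEZANSKI: *Fundamentals of exact multi-load topology optimization – stress-based least-volume trusses (generalized Michell structures) – Part I: Plastic design.* Structural and Multidisciplinary Optimization 50, 2014, pp. 1051–1078.

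[19] L. A. SCHMIT: *Structural design by systematic synthesis.* In: Proceedings of the Second ASCE Conference on Electronic Computation, 1960, pp. 105–132.

[20] G. SVED AND Z. GINOS: *Structural optimization under multiple loading.* International Journal of Mechanical Sciences 10, 1968, pp. 803–805.

[21] *Optimal fillings and the Γ-limit of light structures.* arXiv:2612.48733.
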